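\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\Cn}{Cn}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Tp}{Tp}
\newcommand{\MCL}{\ensuremath{\mathsf{MCL}}}
\newcommand{\CL}{\ensuremath{\mathsf{CL}}}
\newcommand{\Ser}{\ensuremath{\mathsf{Ser}}}
\newcommand{\IA}{\ensuremath{\mathsf{IA}}}
\newcommand{\Det}{\ensuremath{\mathsf{Det}}}
\newcommand{\lattice}{\mathscr L_N}
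\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.5em,itemsep=2pt}
\title[Finite calculi for coalition logics]{Finite Calculi for Coalition Logics between MCL and CL:\\ Parity Rules and Noncompact Meets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Wang and Dou showed that the meet of two incomparable basic extensions
of minimal coalition logic (\MCL) has no axiomatization of bounded
modal depth when the inference rules of \MCL\ are held fixed. We ask
whether meets have finite Hilbert calculi once arbitrary schematic
rules are allowed. For any finite set of at least two agents, we
obtain three results. First, each of those meets is axiomatized over
\MCL\ by a single rule of modal depth one. More generally, a finite
meet of pairwise incomparable logics below classical coalition logic
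(\CL), each given by one-step axioms, has a finite calculus if and only
if each of these logics is finitely axiomatizable. Second,
intersecting a noncompact basic meet with the logics of its separating
games $F_n$, $n\in X$, gives a logic that has a finite calculus if and
only if $X$ is ultimately periodic. Third, there are two finitely
axiomatizable logics between \MCL\ and \CL\ whose meet has no finite
calculus at all. They can be chosen to contain seriality together with
either independence of agents or determinism.
\end{abstract}

\maketitle

\section{Introduction}

Pauly's coalition logic \CL\ describes what groups of agents can force
in one round of a game \cite{Pauly2002}. Dropping seriality,
independence of agents, and determinism leads to the minimal coalition
logic \MCL\ of Li and Ju \cite{LiJu2025}. Restoring a subset
$\Sigma\subseteq\{\Ser,\IA,\Det\}$ of these assumptions gives one of
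eight basic logics $B_\Sigma$ \cite{LiJu2026}. Wang and Dou
\cite{WangDou2026} placed them in the lattice $\lattice$ of all logics
between \MCL\ and \CL, for a finite set $N$ of at least two agents.
They proved that for incomparable $\Sigma,\Theta$ the meet
$B_\Sigma\cap B_\Theta$ is not compact, that is, not finitely
axiomatizable over \MCL. Every set of axioms for it has unbounded
modal depth. Hence $\lattice$ is not coherent: its compact elements are
not closed under meets.

These statements concern new axioms added to a fixed stock of rules.
They leave room for a finite proof system with other rules. Say that a
logic has a \emph{finite calculus} if it is the set of theorems of
finitely many axiom schemes and schematic rules, in the same language
and without side conditions. Do the noncompact basic meets have finite
calculi? Does every meet of two compact logics have one? We answer the
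first question positively and the second negatively.

Our first result concerns \emph{local} logics, those axiomatized by
one-step formulas. Let $\beta_\Sigma,\beta_\Theta$ be one-step axioms
for $B_\Sigma,B_\Theta$ in disjoint variables, let $\Diamond$ mean
``at some successor'', and put
\[
\pi(\alpha,p,q):=\neg(p\wedge q)\wedge(p\wedge\alpha\to\Diamond q)
\wedge(q\to\Diamond p).
\]
Then $B_\Sigma\cap B_\Theta$ is obtained from \MCL\ by adding the
single rule
\begin{equation}\label{eq:intro-rule}
\frac{\pi(\beta_\Sigma,p,q)\wedge\pi(\beta_\Theta,p',q')}
{\neg(p\vee q)\vee\neg(p'\vee q')},
\end{equation}
which has modal depth one (Theorem~\ref{thm:one-rule}). The new
variables $p,q,p',q'$ record the parity of the distance to the nearest
strategic defect. This is half of an exact criterion: for pairwise
incomparable local $L_1,\dots,L_m\in\lattice$,
\[
L_1\cap\dots\cap L_m\text{ has a finite calculus}
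\quad\Longleftrightarrow\quad\text{every }L_i\text{ is compact}
\]
(Theorem~\ref{thm:local}).

Our second result measures how well rules can count rounds. The
noncompactness proof of \cite{WangDou2026} uses games $F_n$ in which
two different defects are $n$ rounds apart. For incomparable
$\Sigma,\Theta$ and any set $X$ of positive integers, we prove
\[
B_\Sigma\cap B_\Theta\cap\bigcap_{n\in X}\Log(F_n)
\text{ has a finite calculus}
\quad\Longleftrightarrow\quad X\text{ is ultimately periodic}
\]
(Theorem~\ref{thm:periodic}).

Our third result is a failure of coherence that no choice of schematic
rules repairs. Each of the intervals $[B_{\{\Ser,\IA\}},\CL]$ and
$[B_{\{\Ser,\Det\}},\CL]$ contains two compact logics whose meet has no
finite calculus (Theorem~\ref{thm:absolute}). This strengthens
\cite[Corollary~6.7]{WangDou2026} for all four intervals treated there.
By our first result, the witnesses cannot both be local.

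Several ingredients have precedents. That a meet of finitely
axiomatizable normal modal logics may need infinitely many axioms goes
back to van Benthem \cite{vanBenthem1983}, and the infinite
axiomatization of a meet is standard \cite{CZ1997}. Finite
axiomatizability by arbitrary schematic rules has been studied for
finite matrices \cite{Wojtylak1984,Palasinska1994}. Rules with side
conditions on variables \cite{Venema1993} are a different device and
are excluded here. Rule \eqref{eq:intro-rule} is modelled on L\"ob's
rule $\Box p\to p\,/\,p$, with parity added so that it remains
admissible in serial logics. Modifying a substitution on a definable
set of states is a familiar method in the theory of admissible rules
\cite{Rybakov1997,Ghilardi2000}. The last construction combines
Makinson's recession frame \cite{Makinson1969} with Jankov--Fine diagram
formulas (see \cite{CZ1997}). What is new, to our knowledge, is the
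finite calculus for the meets, the two exact criteria, and the pair of
compact logics whose meet has no finite calculus.

Section~\ref{sec:prelim} fixes the syntax and semantics.
Section~\ref{sec:parity} treats the parity rule.
Section~\ref{sec:local} develops a tool for lower bounds and applies it
to local meets. Section~\ref{sec:periodic} proves the periodicity
criterion, and Section~\ref{sec:absolute} constructs the two compact
logics. Section~\ref{sec:scope} collects open problems.

\section{Logics, rules, and finite frames}\label{sec:prelim}

Let $N$ be finite, with two distinct agents $a,b$. Formulas are built
from countably many variables by Boolean connectives and modalities
$[C]$, $C\subseteq N$. The axioms of \MCL\ are the tautologies and
\[
[\varnothing](p\to q)\to([C]p\to[C]q),\qquad
[C]p\to[D]p\quad(C\subseteq D),\qquad \neg[C]\bot.
\]
Its rules are modus ponens (MP), uniform substitution (US), and
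conditional necessitation (CN),
$\varphi\,/\,[C]\psi\to[\varnothing]\varphi$. The strategic schemes are
\begin{align*}
\Ser:&\quad[C]\top,\\
\IA:&\quad[C]p\wedge[D]q\to[C\cup D](p\wedge q)\qquad(C\cap D=\varnothing),\\
\Det:&\quad[C](p\vee q)\to[C]p\vee[N]q.
\end{align*}
A \emph{logic} is a set of formulas containing \MCL\ and closed under
MP, US, and CN. The least logic containing $\Gamma$ is $\Cn(\Gamma)$.
We put $B_\Sigma=\Cn(\Sigma)$ and $\CL=B_{\{\Ser,\IA,\Det\}}$, and
$\lattice$ is the lattice of logics contained in \CL. A logic is
\emph{compact} if it is $\Cn(\beta)$ for a single formula $\beta$. In
$\lattice$ this agrees with lattice-theoretic compactness
\cite[Proposition~3.1]{WangDou2026}.

Put $e=[\varnothing]\top$, $\Box\varphi=e\to[\varnothing]\varphi$, and
$\Diamond\varphi=\neg\Box\neg\varphi$. We use the following facts from
\cite[Section~2]{WangDou2026}. The operator $\Box$ is normal, closure
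under CN amounts to closure under $\varphi/\Box\varphi$, provable
equivalents are interchangeable, and $\MCL\vdash[C]p\to e$. It follows
that \MCL\ proves
\begin{equation}\label{eq:basic}
[\varnothing]p\leftrightarrow\Diamond\top\wedge\Box p,\qquad
\Box(p\to q)\to([C]p\to[C]q),\qquad [C]p\to\Diamond p.
\end{equation}

\begin{definition}
A \emph{rule} $\Gamma/\varphi$ has a finite, possibly empty, set
$\Gamma$ of premises. A set $L$ of formulas \emph{admits} it if
$\sigma\Gamma\subseteq L$ implies $\sigma\varphi\in L$ for every
substitution $\sigma$. A logic \emph{has a finite calculus} if it is
the least set of formulas admitting some finite set of rules.
\end{definition}

The axioms of \MCL, MP, and CN can be presented by finitely many rules,
and the theorems of a calculus are closed under US. In a logic,
premises can be conjoined. Hence $L$ has a finite calculus if and only
if it is the least \emph{logic} admitting some finite set $\cR$ of
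one-premise rules $\theta/\varphi$. We use this form throughout, and
write $\Phi_\cR$ for the set of subformulas of the rules in $\cR$.

\subsection{Canonical models}

For a logic $L$, let $W_L$ be the set of maximal $L$-consistent sets,
with $xRy$ if $\{\psi:\Box\psi\in x\}\subseteq y$. As usual,
$\Box^k\psi\in x$ if and only if $\psi$ belongs to every member of
$R^k(x)$. Write $x\Vdash\alpha$ if $x$ contains every substitution
instance of $\alpha$. If $\alpha,\alpha'$ share no variables, then
$x\Vdash\alpha\vee\alpha'$ implies $x\Vdash\alpha$ or $x\Vdash\alpha'$.
``Reachable'' always allows zero steps.

\begin{lemma}[Axioms for a meet]\label{lem:meet}
A point $x\in W_L$ includes $\Cn(\beta)$ if and only if $y\Vdash\beta$
for every $y$ reachable from $x$. If $\beta_1,\dots,\beta_m$ have
pairwise disjoint variables, then
\[
\bigcap_i\Cn(\beta_i)=
\Cn\Bigl(\Bigl\{\bigvee_i\Box^{k_i}\beta_i:k_1,\dots,k_m\ge0\Bigr\}\Bigr).
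\]
\end{lemma}
\begin{proof}
The formulas $\psi$ such that $y\Vdash\psi$ for all $y$ reachable from
$x$ form a logic included in $x$. Conversely, $\Cn(\beta)$ contains all
instances of each $\Box^k\beta$. This proves the first assertion. The
displayed disjunctions belong to every $\Cn(\beta_i)$. By the first
assertion, a point including none of the $\Cn(\beta_i)$ omits an
instance of one of these disjunctions. So every canonical point of the
right-hand logic includes the left-hand one.
\end{proof}

\subsection{Rounds and frames}

It is convenient to record only the powers of coalitions. A
\emph{round} consists of a finite set $O$ of outcomes and families
$E(C)$ of nonempty subsets of $O$. Each family is upward closed within
$O$, $E(C)\subseteq E(D)$ for $C\subseteq D$, and
$E(\varnothing)=\{O\}$ if $O\ne\varnothing$. The coalition $C$
\emph{forces} a set $Z$ if $Z\cap O\in E(C)$. The \emph{image} of a
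round under a map $g$ has outcome set $g[O]$, and $C$ forces $Z$ in it
exactly when $C$ forces $g^{-1}[Z]$ in the original round.

A \emph{frame} is a finite nonempty set of states, each state $s$
carrying a round whose outcome set $R(s)$ consists of states. A
\emph{model} adds a valuation, and $[C]\varphi$ holds at $s$ if $C$
forces the truth set of $\varphi$ there. Then $\Box$ is the box of $R$,
and the set $\Log(F)$ of formulas valid on a frame $F$ is a logic. A
finite general concurrent game determines a frame with the same logic,
in which $C$ forces $Z$ if some available action of $C$ has all its
outcomes in $Z$. The converse representation problem, studied in
\cite{ChenJuAgotnes2026}, will not be needed.

A state $s$ is a \emph{loop} if $R(s)=\{s\}$. A frame is
\emph{terminating} if every infinite $R$-path eventually stays at a
loop. Dead ends are allowed.

A \emph{one-step formula} is a Boolean combination of formulas
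$[C]\psi$ with $\psi$ propositional. It can be evaluated in a round
under a valuation on the outcomes. A logic is \emph{local} if it is
generated by a set of one-step formulas. In particular, the basic
logics are local. For local $L$, an \emph{$L$-round} is a round
validating all one-step theorems of $L$. Images of $L$-rounds are
$L$-rounds, and a frame validates $L$ if and only if all its rounds are
$L$-rounds.

In a \emph{choice round}, $O\ne\varnothing$ and agent $a$ selects the
outcome: $E(C)$ consists of all nonempty subsets of $O$ if $a\in C$,
and is $\{O\}$ otherwise. Every round with one outcome is a choice
round. Choice rounds occur in classical games, so they are $L$-rounds
for every local $L\in\lattice$.

The next lemma is a version of the finite model property for
non-iterative logics \cite{Lewis1974,Schroder2007}. We include the
proof because the shape of the frames matters.

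\begin{lemma}[Terminating completeness]\label{lem:complete}
Every local $L\in\lattice$ is the logic of its terminating frames.
\end{lemma}
\begin{proof}
Let $\varphi\notin L$ have modal depth $d$. For $k\le d$, the formulas
of depth at most $k$ in the variables of $\varphi$ form a finite
Boolean algebra modulo $L$. Let $W_k$ be its set of atoms, and regard
the $W_k$ as disjoint. Make each member of $W_0$ a loop. For
$x\in W_{k+1}$ put
\[
R(x)=\{y\in W_k:x\le\Diamond y\},\qquad
E_x(C)=\{Y\subseteq R(x):x\le[C]\textstyle\bigvee Y\}.
\]
By the axioms of \MCL\ and \eqref{eq:basic}, this is a round. Since
$x\le\Box\bigvee R(x)$, a coalition $C$ forces $Y\subseteq W_k$ at $x$
if and only if $x\le[C]\bigvee Y$. A valuation $V$ on $W_k$ therefore
has the same effect on one-step formulas as the substitution
$p\mapsto\bigvee V(p)$. So $x$ carries an $L$-round, and we have a
terminating frame for $L$.

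Let $p$ be true at $x$ when $x\le p$. By induction, $x\in W_k$
satisfies a formula $\psi$ of depth at most $k$, in the variables of
$\varphi$, if and only if $x\le\psi$. Thus $\varphi$ fails at some
member of $W_d$.
\end{proof}

\section{The parity rule}\label{sec:parity}

Fix formulas $\alpha_1,\dots,\alpha_m$ and integers
$d_1,\dots,d_m\ge0$, and put
\begin{equation}\label{eq:family}
\Delta=\Bigl\{\bigvee_i\Box^{d_ik_i}\alpha_i:k_1,\dots,k_m\ge0\Bigr\}.
\end{equation}
With new variables $p_i,q_i$, the \emph{parity rule} of $\Delta$ is
\begin{equation}\label{eq:parity}
\frac{\bigwedge_i\bigl(\neg(p_i\wedge q_i)\wedge
(p_i\wedge\alpha_i\to\Diamond^{d_i}q_i)\wedge
(q_i\to\Diamond^{d_i}p_i)\bigr)}
{\bigvee_i\neg(p_i\vee q_i)}.
\end{equation}

\begin{lemma}[Parity lemma]\label{lem:parity}
Every logic admitting \eqref{eq:parity} contains $\Delta$. Conversely,
if a terminating frame $F$ validates $\Delta$, then $\Log(F)$ admits
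\eqref{eq:parity}.
\end{lemma}
\begin{proof}
Put
\[
\eta_{i,k}=\Diamond^{d_ik}\neg\alpha_i\wedge
\bigwedge_{j<k}\Box^{d_ij}\alpha_i.
\]
For fixed $i$ these formulas are pairwise incompatible,
$\eta_{i,0}$ is $\neg\alpha_i$, and normality gives
$\MCL\vdash\eta_{i,k+1}\to\Diamond^{d_i}\eta_{i,k}$. Given $n$,
substitute for $p_i$ the disjunction of the $\eta_{i,k}$ with $k\le n$
even, and for $q_i$ the disjunction of those with $k\le n$ odd. The
premise becomes a theorem of \MCL. The conclusion becomes equivalent to
$\bigvee_i\bigwedge_{k\le n}\Box^{d_ik}\alpha_i$, which implies each
member of $\Delta$ with all $k_i\le n$.

For the converse, it suffices to consider a valuation on $F$ that makes
the premise true everywhere, and to show that the conclusion is true
everywhere. Suppose that $s$ satisfies every $p_i\vee q_i$. Since
$\Delta$ holds at $s$, there is an $i$ such that $s$ satisfies
$\Box^{d_ik}\alpha_i$ for all $k$. The premise then yields an infinite
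sequence $s=s_0,s_1,\dots$ with $s_{j+1}\in R^{d_i}(s_j)$, alternating
between the disjoint truth sets of $p_i$ and $q_i$. But in a
terminating frame such a sequence is eventually constant.
\end{proof}

\begin{theorem}[One rule for a meet]\label{thm:one-rule}
Let $L_1,\dots,L_m$ be compact logics, each the logic of a class of
terminating frames. Then $\bigcap_iL_i$ is the least logic admitting a
single rule. If the $L_i$ are compact local members of $\lattice$, the
hypothesis holds and the rule can be taken of modal depth one. In
particular, \eqref{eq:intro-rule} axiomatizes $B_\Sigma\cap B_\Theta$
over \MCL.
\end{theorem}
\begin{proof}
Write $L_i=\Cn(\alpha_i)$ with disjoint variables, and take all
$d_i=1$. By Lemma~\ref{lem:meet}, the meet is $\Cn(\Delta)$. By
Lemma~\ref{lem:parity}, it is contained in every logic admitting
\eqref{eq:parity}. It also admits that rule, being an intersection of
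logics of terminating frames that validate $\Delta$. In the local case,
apply Lemma~\ref{lem:complete} and use compactness to choose each
$\alpha_i$ one-step.
\end{proof}

A set $X\subseteq\mathbb N$ is \emph{ultimately periodic} if it is a
finite union of progressions $c+d\mathbb N$ with $c,d\ge0$. A
\emph{periodic family} is a set
$\{\bigvee_{i\le m}\Box^{k_i}\alpha_i:k_i\in X_i\}$ in which every
$X_i$ is ultimately periodic.

\begin{proposition}[Periodic families]\label{prop:families}
If the logic of a class of terminating frames is generated by finitely
many periodic families, then it has a finite calculus.
\end{proposition}
\begin{proof}
Split each $X_i$ into progressions $c+d\mathbb N$ and absorb $\Box^c$
into $\alpha_i$. This leaves finitely many families of the form
\eqref{eq:family}. By Lemma~\ref{lem:parity}, the logic is the least one
admitting their parity rules.
\end{proof}

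\begin{remark}
Rule \eqref{eq:intro-rule} preserves theoremhood in the meet, but not
truth throughout a model. On a deterministic two-cycle, make $p,p'$
true at just one state and $q,q'$ at just the other. The premise holds
everywhere and the conclusion nowhere. In our lower bounds we must
therefore reason about all admissible rules, and soundness on a fixed
frame will not suffice.
\end{remark}

\section{Redirection and the criterion for local meets}\label{sec:local}

To show that a logic $M$ has no finite calculus, we take a finite set
of rules admitted by $M$ and find a strictly smaller logic that also
admits them. This requires turning a substitution that violates a rule
in the smaller logic into one that violates it in $M$. The next lemma
produces such substitutions.

Fix a model $\cN$, states $v_0,\dots,v_h$ of $\cN$, and formulas
$\xi_0,\dots,\xi_h$, no two of which hold at the same state of any
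model. For a model $\cM$, taken disjoint from $\cN$, put $g(s)=v_i$ if
$\cM,s\models\xi_i$, and $g(s)=s$ if no $\xi_i$ holds at $s$. Let
$\cM^\circ$ be the disjoint union of $\cM$ and $\cN$, with every round
of $\cM$ replaced by its image under $g$. Thus a play about to enter a
$\xi_i$-state is sent to $v_i$.

\begin{lemma}[Redirection]\label{lem:redirect}
Let $\Phi$ be closed under subformulas and let $\sigma$ be a
substitution. Suppose that, whenever $\cM,s\models\xi_i$ and
$[C]\psi\in\Phi$,
\begin{equation}\label{eq:match}
\cM^\circ,s\models[C]\sigma\psi
\quad\Longleftrightarrow\quad\cN,v_i\models[C]\sigma\psi.
\end{equation}
Then there is a substitution $\tau$ such that, for all $\cM$, all
states $s$ of $\cM$, and all $\psi\in\Phi$,
\begin{equation}\label{eq:tau}
\cM,s\models\tau\psi
\quad\Longleftrightarrow\quad\cM^\circ,g(s)\models\sigma\psi.
\end{equation}
In particular, $\tau\psi$ and $\sigma\psi$ agree on any model in which
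all the $\xi_i$ are everywhere false.
\end{lemma}
\begin{proof}
Put $\xi=\bigvee_i\xi_i$ and
$c(\chi)=\bigvee\{\xi_i:\cN,v_i\models\chi\}$. Define a translation
that commutes with the Boolean connectives by
\[
p^*=(\neg\xi\wedge p)\vee c(p),\qquad
([C]\chi)^*=(\neg\xi\wedge[C]\chi^*)\vee c([C]\chi).
\]
At a state $s$ of $\cM$, a coalition forces $Z$ in $\cM^\circ$ exactly
when it forces $g^{-1}[Z]$ in $\cM$. Induction on $\chi$ therefore
shows that $\cM,s\models\chi^*$ if and only if
$\cM^\circ,g(s)\models\chi$.

Set $\tau p=(\sigma p)^*$. Then \eqref{eq:tau} holds for variables, and
it passes to Boolean compounds. If it holds for $\psi$, then
$\cM,s\models[C]\tau\psi$ if and only if
$\cM^\circ,s\models[C]\sigma\psi$. For $[C]\psi\in\Phi$, hypothesis
\eqref{eq:match} lets us replace $s$ by $g(s)$ in the latter statement.
\end{proof}

To keep redirected states apart we use a new variable $w$ and the
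formulas
\[
\mu_d:=w\wedge\bigwedge_{1\le j\le d}\Box^j\neg w.
\]

\begin{theorem}[Exact criterion for local meets]\label{thm:local}
Let $m\ge1$, and let $L_1,\dots,L_m\in\lattice$ be pairwise
incomparable local logics. Then $M=\bigcap_iL_i$ has a finite calculus
if and only if every $L_i$ is compact.
\end{theorem}
\begin{proof}
Sufficiency is Theorem~\ref{thm:one-rule}. Suppose that $L_1$ is not
compact, and let $M$ admit the finite set $\cR$. Put $\Phi=\Phi_\cR$
and $k=2^{|\Phi|+1}$.

Call a round \emph{good} if all its images with at most $k$ outcomes
are $L_1$-rounds. Every $L_1$-round is good, and images of good rounds
are good. Call a state \emph{live} if a loop is reachable from it. Let
$\cK_j$ be the class of terminating frames for $L_j$. Let
$\cK\supseteq\cK_1$ consist of the terminating frames in which each
state either carries an $L_1$-round, or is live and carries a good
round. By Lemma~\ref{lem:complete},
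\[
M':=\Log(\cK)\cap L_2\cap\dots\cap L_m\subseteq M.
\]
We show that $M'\ne M$ and that $M'$ admits $\cR$.

\emph{Step 1: the inclusion is strict.}
Up to equivalence, $L_1$ has finitely many one-step theorems in $k$
given variables. They generate a compact local logic, which is properly
contained in $L_1$. By Lemma~\ref{lem:complete}, some round validates
them and refutes a one-step theorem $\alpha_1$ of $L_1$. This round is
good. Indeed, its images validate the same $k$-variable theorems, and
on at most $k$ outcomes any valuation can be expressed by disjunctions
of $k$ variables naming the outcomes. In particular, the round has more
than $k$ outcomes.

For $j\ge2$, choose $\alpha_j\in L_j\setminus L_1$ and a state refuting
$\alpha_j$ in a frame of $\cK_1$. Take the disjoint union of these
frames and a loop, and add a root with a choice round whose outcomes
are the chosen states and the loop. The resulting frame $G$ lies in
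$\cK_1$. Its root is live and refutes
\[
\omega:=\bigvee_{j\ge2}\Box\alpha_j,
\]
which belongs to each $L_j$ with $j\ge2$. For $m=1$, read
$\omega=\bot$.

Now take a state carrying the good round found above, with loops as
outcomes. Put a choice round above this state and the root of $G$. The
frame so obtained lies in $\cK$ and refutes
$\Box\alpha_1\vee\Box\omega\in M$. Hence $M'\ne M$.

\emph{Step 2: reduction to types.}
Let $\theta/\varphi\in\cR$ and $\sigma_0\theta\in M'$. The
\emph{$\sigma$-type} of a state $s$ in a model records the set
$\{\psi\in\Phi:s\models\sigma\psi\}$ and whether $s$ is live. There are
at most $k$ types. Let $\Tp(\sigma)$ and $\Tp_1(\sigma)$ be the sets of
$\sigma$-types realized in models over $\cK$ and $\cK_1$, respectively.
Among the substitutions $\sigma$ with $\sigma\theta\in M'$ and
$\Tp(\sigma)\supseteq\Tp(\sigma_0)$, choose one for which
$\Tp_1(\sigma)$ is maximal.

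It suffices to prove $\Tp_1(\sigma)=\Tp(\sigma)$. Indeed,
$\sigma\varphi\in M\subseteq L_1$, so every type in $\Tp(\sigma_0)$
will then contain $\varphi$. Thus $\sigma_0\varphi\in\Log(\cK)$. Since
also $\sigma_0\varphi\in M$, we get $\sigma_0\varphi\in M'$.

\emph{Step 3: realizing one more type.}
Suppose that a model $\cN$ over $\cK$ has a state $v$ whose type is not
in $\Tp_1(\sigma)$. Loops and non-live states generate subframes in
$\cK_1$, so any such $v$ is live and is not a loop. By termination, we
may choose $v$ so that the types of all its successors lie in
$\Tp_1(\sigma)$.

Realize each of these types at a state of a model over $\cK_1$, and
take the disjoint union of the models. Add a state $s_0$ carrying the
image of the round at $v$ under the map that sends each successor to
the representative of its type. The round at $v$ is good, so we obtain
a model $\cM_0$ over $\cK_1$. The state $s_0$ is live, because $v$ has
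a live successor. It agrees with $v$ on $[C]\sigma\psi$ for all
$[C]\psi\in\Phi$.

Let $d\ge1$ bound the modal depths in $\sigma\Phi$. Choose a loop
$\ell$ reachable from $s_0$. Replace its edge to itself by a path
through $d$ new states to the root of a copy of $G$, each state on the
way having one successor and the valuation of $\ell$. This preserves
the truth of formulas of depth at most $d$ at the old states. The frame
stays in $\cK_1$, and $s_0$ stays live. Rename variables so that $w$
and those of $\omega$ are distinct and absent from $\sigma\Phi$. Make
$w$ true only at $s_0$, and make $\omega$ false at the root of $G$. For
some $n$, the state $s_0$ now satisfies
\[
\xi_0:=\mu_d\wedge\Diamond^n\neg\omega\wedge
\bigwedge_{[C]\psi\in\Phi}\pm[C]\sigma\psi,
\]
where the signs are those that hold at $v$.

Apply Lemma~\ref{lem:redirect} with $h=0$ and $v_0=v$. If $\xi_0$ holds
at $s$, it fails at all states $1$ to $d$ steps from $s$. Redirection
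then leaves formulas of depth at most $d$ at $s$ unchanged, which gives
\eqref{eq:match}. Let $\tau$ be the resulting substitution.

On frames of $\cK_j$ with $j\ge2$, the formula $\xi_0$ is always false.
Hence $\tau\theta\in L_j$. If $\cM$ is a model over $\cK$, then so is
$\cM^\circ$: termination is preserved, images preserve both
$L_1$-rounds and good rounds, and live states remain live because $v$
is live. So \eqref{eq:tau} gives $\tau\theta\in\Log(\cK)$, and
$\tau\theta\in M'$.

Making $w$ false everywhere shows that $\Tp(\tau)\supseteq\Tp(\sigma)$
and $\Tp_1(\tau)\supseteq\Tp_1(\sigma)$. Finally, the $\tau$-type of
$s_0$ is the $\sigma$-type of $v$. This contradicts the maximality of
$\Tp_1(\sigma)$.
\end{proof}

\begin{remark}
Noncompact local logics do exist in $\lattice$. Consider the
\CL-theorems
\[
[\varnothing](p_1\vee\dots\vee p_k)\to[N]p_1\vee\dots\vee[N]p_k
\qquad(k\ge1).
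\]
Take a round with $k+1$ outcomes in which $N$ forces exactly the sets
containing at least two outcomes, and $E(C)=\{O\}$ for $C\ne N$. It
validates the first $k$ formulas and refutes the next. By the case
$m=1$ of the theorem, the logic generated by all of them has no finite
calculus.
\end{remark}

\section{Separating games: an exact periodicity criterion}\label{sec:periodic}

We recall the pure defects of \cite[Lemma~6.1]{WangDou2026} in terms of
rounds. The \emph{\Ser-defect} has no outcomes. The \emph{\IA-defect}
has two outcomes; a coalition meeting $\{a,b\}$ can force either one,
and the other coalitions can force neither. The \emph{\Det-defect} has
two outcomes, and no coalition can force either. Each defect refutes
its own scheme and validates the other two.

Fix incomparable $\Sigma,\Theta\subseteq\{\Ser,\IA,\Det\}$. After
interchanging them if necessary, fix $P\in\Sigma\setminus\Theta$ and
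$Q\in\Theta\setminus\Sigma$ with $Q\ne\Ser$.

\begin{construction}[The separating games of {\cite[Theorem~6.4]{WangDou2026}}]
For $n\ge1$, the frame $F_n$ has a root $r$ carrying the $Q$-defect.
Its outcomes are a loop and a state $c_{n-1}$. For $0<i<n$, the only
successor of $c_i$ is $c_{i-1}$. The state $c_0$ carries the
$P$-defect, and its outcomes, if any, are two further loops. For
$X\subseteq\{1,2,\dots\}$ put
\[
M_X:=B_\Sigma\cap B_\Theta\cap\bigcap_{n\in X}\Log(F_n).
\]
\end{construction}

Let $\beta_\Sigma,\beta_\Theta$ be one-step axioms for
$B_\Sigma,B_\Theta$ in disjoint variables. In $F_n$, exactly $r$ can
refute $\beta_\Theta$ and exactly $c_0$ can refute $\beta_\Sigma$. In
particular, the nonroot states form a frame for $B_\Theta$. The formula
$\gamma_n=\beta_\Theta\vee\Box^n\beta_\Sigma$ lies in
$B_\Sigma\cap B_\Theta$, and it is valid on $F_k$ if and only if
$k\ne n$. Therefore
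\begin{equation}\label{eq:recover}
M_X\subseteq\Log(F_n)\quad\Longleftrightarrow\quad n\in X.
\end{equation}

\begin{proposition}\label{prop:upper}
If $X$ is ultimately periodic, then $M_X$ has a finite calculus.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:complete}, $M_X$ is the logic of a class of
terminating frames. By Proposition~\ref{prop:families}, it suffices to
generate it by finitely many periodic families.

Put $\mathrm{loop}(p)=(p\leftrightarrow\Box p)$ and
$\mathrm{def}_{\Ser}=\neg e$. For $T\in\{\IA,\Det\}$ put
\[
\mathrm{def}_T=e\wedge
\bigl(\Box p\vee\Box(p\to q)\vee\Box(p\wedge q\to q')\bigr)\wedge
\bigwedge_C([C]p\leftrightarrow\heartsuit_Cp),
\]
where $\heartsuit_C$ is $\Diamond$ if $T=\IA$ and $C$ meets $\{a,b\}$,
and is $\Box$ otherwise. The second conjunct bounds the number of
successors by two. Let $\Psi$ consist of the formulas
\begin{align}
&\mathrm{def}_Q,\label{eq:psi1}\\
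&\Box(q\to\mathrm{loop}(p))\vee\Box(\neg q\to\mathrm{loop}(p')),\label{eq:psi2}\\
&\Box^k\bigl((\Diamond p'\leftrightarrow\Box p')\vee
(\mathrm{def}_P\wedge\Box\,\mathrm{loop}(p))\bigr)&&(k\ge1),\label{eq:psi3}\\
&\Box^k\beta_\Sigma&&(k\in\mathbb N\setminus X).\label{eq:psi4}
\end{align}
Formula \eqref{eq:psi2} says that at most one successor is not a loop.
All of $\Psi$ is valid at the root of $F_n$ for $n\in X$. Let $L$ be
generated by the formulas
\[
\Box^i\beta_\Sigma\vee\Box^j\beta_\Theta\vee\psi
\qquad(i,j\ge0,\ \psi\in\Psi),
\]
with the variables of $\Psi$ renamed apart from those of the first two
disjuncts. These form four periodic families, and $L\subseteq M_X$.

For the reverse inclusion, let $x\in W_L$ include neither $B_\Sigma$
nor $B_\Theta$. We show that $x\supseteq\Log(F_n)$ for some $n\in X$.
By Lemma~\ref{lem:meet}, $x\Vdash\psi$ for all $\psi\in\Psi$.

Say that a canonical point $y$ \emph{carries} a round on $R(y)$ if, for
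all $C$ and $\chi$, we have $[C]\chi\in y$ exactly when $C$ forces
$\{y':\chi\in y'\}$. In that case $y\Vdash\alpha$ for every one-step
$\alpha$ valid in the round. By \eqref{eq:basic}, a point with one
successor carries the one-outcome round. By \eqref{eq:psi1}, $x$ has
one successor or carries the $Q$-defect. By \eqref{eq:psi3}, every
point reached from $x$ in one or more steps either has one successor,
or carries the $P$-defect and has only loops as successors.

All points of the latter two kinds satisfy every instance of
$\beta_\Theta$. Hence $x\nVdash\beta_\Theta$. So $x$ carries the
$Q$-defect, and $x\Vdash\beta_\Sigma$. Take a shortest path from $x$ to
a point $z\nVdash\beta_\Sigma$. Its length $n$ is positive and lies in
$X$ by \eqref{eq:psi4}. The point $z$ carries the $P$-defect. The path
contains no loop, so each of its intermediate points has one successor.
By \eqref{eq:psi2}, the successor of $x$ off the path is a loop.

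There is thus a map $f:F_n\to W_L$ with $f(r)=x$ that takes the round
at each state $s$ isomorphically to the round carried by $f(s)$. Let
$p$ be true at $s$ when $p\in f(s)$. By induction, $s\models\chi$ if
and only if $\chi\in f(s)$. Hence $\Log(F_n)\subseteq x$. Every point
of $W_L$ therefore includes $M_X$, and $L=M_X$.
\end{proof}

For the converse we adapt the Myhill--Nerode argument from automata
theory. The \emph{word} of $X$ is $\epsilon_0\epsilon_1\dots$, where
$\epsilon_i=1$ if $i+1\in X$ and $\epsilon_i=0$ otherwise. For finite
binary words write $u\equiv_ku'$ if $u$ and $u'$ induce the same
relation on states in every nondeterministic automaton with at most $k$
states. This is a congruence of finite index.

\begin{lemma}[Prefix replacement]\label{lem:prefix}
Let $M_X$ admit a finite set $\cR$, and put $k=2^{|\Phi_\cR|+1}$.
Suppose that the word of $X'$ is obtained from the word of $X$ by
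replacing a prefix $u$ by some $u'\equiv_ku$. Then $M_{X\cup X'}$
admits $\cR$.
\end{lemma}
\begin{proof}
Put $\Phi=\Phi_\cR$. Let $\theta/\varphi\in\cR$ and
$\sigma\theta\in M_{X\cup X'}$, so that $\sigma\varphi\in M_X$. Suppose
that $\sigma\varphi$ fails in a model $(F_n,V)$ with $n\in X'$. It
fails at the root, since $\sigma\varphi\in B_\Theta$. We construct
$\tau$ with $\tau\theta\in M_X$ and $\tau\varphi\notin M_X$, which is a
contradiction.

\emph{Step 1: matching positions.}
Write $\epsilon,\epsilon'$ for the words of $X,X'$. Extend $u$ and $u'$
by the same initial part of their common tail, so that $h':=|u'|\ge n$.
Put $h=|u|$. Let $\cN$ consist of a chain $c_{h'},\dots,c_0$ and the
outcomes of $c_0$, with rounds as in the separating games and with a
valuation that agrees with $V$ from $c_{n-1}$ downwards. Its frame
validates $B_\Theta$. Put
\[
\lambda_j=\{\psi\in\Phi:\cN,c_j\models\sigma\psi\}.
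\]

Consider the automaton on $\mathcal P(\Phi)\times\{0,1\}$ with
transitions
\[
(\lambda_j,f)\xrightarrow{\epsilon'_j}(\lambda_{j+1},f)
\quad(j<h',\ f\in\{0,1\}),\qquad
(\lambda_{n-1},0)\xrightarrow{\epsilon'_{n-1}}(\lambda_n,1).
\]
The word $u'$ labels a path from $(\lambda_0,0)$ to $(\lambda_{h'},1)$.
Hence so does $u$. For $i<h$, let $j(i)<h'$ be an index giving rise to
the transition that reads $\epsilon_i$ on this path, and choose the
index $n-1$ when the second coordinate changes. For $i\ge h$ put
$j(i)=h'+i-h$. Then $j(i_0)=n-1$ for some $i_0<h$, and
\begin{equation}\label{eq:positions}
\lambda_{j(0)}=\lambda_0,\qquad
\lambda_{j(i+1)}=\lambda_{j(i)+1}\quad(i<h),\qquad
\epsilon'_{j(i)}=\epsilon_i\quad(i\ge0).
\end{equation}

\emph{Step 2: the substitution.}
Let $d$ bound the modal depths in $\sigma\Phi$. Take $w$ and the
variables of $\beta_\Sigma$ to be distinct and absent from
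$\sigma\Phi$. Define
\[
\xi_0=\mu_{d+h}\wedge\neg\beta_\Sigma\wedge
\bigwedge_{[C]\psi\in\Phi}\pm[C]\sigma\psi,\qquad
\xi_{i+1}=[\varnothing]\xi_i\quad(i<h),
\]
with the signs prescribed by $\lambda_0$. For $i\le h$, let $v_i$ be
the state $c_{j(i)}$ of $\cN$.

If $\xi_i$ and $\xi_{i'}$ held together with $i<i'\le h$, some state
would satisfy $\xi_0\wedge\xi_{i'-i}$, contrary to $\mu_{d+h}$. For the
same reason, no $\xi_i$ holds $1$ to $d$ steps after a $\xi_0$-state.
With $\lambda_{j(0)}=\lambda_0$, this gives \eqref{eq:match} for
$\xi_0$. A $\xi_{i+1}$-state has the single successor $v_i$ after
redirection. For $[C]\psi\in\Phi$, it then satisfies $[C]\sigma\psi$ if
and only if $\psi\in\lambda_{j(i)}$, that is,
$[C]\psi\in\lambda_{j(i)+1}=\lambda_{j(i+1)}$. This is \eqref{eq:match}
for $\xi_{i+1}$. Let $\tau$ be given by Lemma~\ref{lem:redirect}.

\emph{Step 3: the premise.}
On frames for $B_\Sigma$ every $\xi_i$ is false, so
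$\tau\theta\in B_\Sigma$ by Lemma~\ref{lem:complete}. If $\cM$ is based
on a frame for $B_\Theta$, then so is $\cM^\circ$. Hence
$\tau\theta\in B_\Theta$.

It remains to check $\tau\theta$ at the root of a model $\cM$ on
$F_{l+1}$ with $\epsilon_l=1$. If $\xi_0$ fails at its state $c_0$, all
the $\xi_i$ fail everywhere, and $\tau\theta$ agrees with
$\sigma\theta$. Otherwise $\xi_i$ holds exactly at $c_i$ for
$i\le\min(h,l)$, and nowhere for larger $i$. Then $g(r)=r$, and in
$\cM^\circ$ the state $r$ generates a copy of $F_{j(l)+1}$. By
\eqref{eq:positions}, $j(l)+1\in X'$, so $\sigma\theta$ holds there.
Thus $\tau\theta\in M_X$.

\emph{Step 4: the conclusion.}
We have $\epsilon_{i_0}=\epsilon'_{n-1}=1$, so $i_0+1\in X$. On
$F_{i_0+1}$, copy $V$ at the root, at $c_0$, and at the loops. Then
reset the new variables so that $w$ holds only at $c_0$ and
$\beta_\Sigma$ fails there. Now $\xi_0$ holds at $c_0$. After
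redirection, the root generates a copy of $(F_n,V)$ as far as the
variables of $\sigma\Phi$ are concerned. By \eqref{eq:tau},
$\tau\varphi$ fails at the root. Hence $\tau\varphi\notin M_X$.
\end{proof}

\begin{theorem}[Exact periodicity criterion]\label{thm:periodic}
Let $\Sigma,\Theta$ be incomparable, with separating games $F_n$ as
above. For every $X\subseteq\{1,2,\dots\}$, the logic $M_X$ has a
finite calculus if and only if $X$ is ultimately periodic.
\end{theorem}
\begin{proof}
One direction is Proposition~\ref{prop:upper}. Suppose that $M_X$ is
the least logic admitting a finite set $\cR$, and put
$k=2^{|\Phi_\cR|+1}$. Choose $l\ne l'$ such that the prefixes of the
word of $X$ of lengths $l$ and $l'$ are $\equiv_k$-equivalent. Replace
the first by the second to obtain $X'$. Lemma~\ref{lem:prefix} gives
$M_X\subseteq M_{X\cup X'}$, so $X'\subseteq X$ by \eqref{eq:recover}.
Thus $\epsilon_{l+t}\le\epsilon_{l'+t}$ for all $t\ge0$. Exchanging $l$
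and $l'$ gives equality, so $X$ is ultimately periodic.
\end{proof}

\section{Compact logics whose meet has no finite calculus}\label{sec:absolute}

By Theorem~\ref{thm:one-rule}, two compact logics whose meet has no
finite calculus cannot both be determined by terminating frames. We use
frames in which a play may fall back arbitrarily far but can advance
only one step at a time. A long frame of this kind can be shortened
without disturbing finitely many formulas, and the shortened frame can
be recognized by a formula.

Our logics will be intersections with \CL, and the following lemma
ensures their compactness.

\begin{lemma}[Transitive joins]\label{lem:transitive}
If $\Box p\to\Box\Box p\in\Cn(\alpha_1\wedge\alpha_2)$, then
$\Cn(\alpha_1)\cap\Cn(\alpha_2)$ is compact.
\end{lemma}
\begin{proof}
Rename the variables of $\alpha_1,\alpha_2$ apart. By the deduction
theorem for the normal operator $\Box$, there is $k\ge1$ such that
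$\Box p\to\Box\Box p$ is implied in \MCL\ by a conjunction of instances
of the formulas $\Box^j\alpha_i$ with $j\le k$. Put
\[
L=\Cn(\{\Box^i\alpha_1\vee\Box^j\alpha_2:i,j\le k+1\}).
\]
This logic is contained in the meet. For $x\in W_L$, let
$d_i(x)\le\infty$ be the distance from $x$ to a point
$y\nVdash\alpha_i$. At each point, at least one of $d_1,d_2$ exceeds
$k+1$. If both exceed $k$ at $x$, then $x\Vdash\Box p\to\Box\Box p$. In
that case every point reachable from $x$ is at distance at most one,
and both distances are infinite.

Suppose that both are finite at $x$, say with $d_2(x)>k+1$. Following a
shortest path, we reach $y$ with $d_2(y)=k+1$. Then $d_1(y)>k+1$, so
both distances are infinite at $y$, a contradiction. By
Lemma~\ref{lem:meet}, every point of $W_L$ includes $\Cn(\alpha_1)$ or
$\Cn(\alpha_2)$. Hence $L$ is the meet.
\end{proof}

\begin{construction}[The two logics]\label{con:logics}
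Fix $T\in\{\IA,\Det\}$. Let $\heartsuit$ be $[a]$ if $T=\IA$, and
$\Diamond$ if $T=\Det$. Put $\iota_1=\Box q_1\wedge\neg q_2$ and
$\iota_2=\Box q_2\wedge\neg q_1$. Let $\Lambda$ extend $B_{\{\Ser,T\}}$
by the axioms
\begin{gather}
[a]\neg p\leftrightarrow\neg[a]p,\qquad
[a](p\wedge q)\leftrightarrow[a]p\wedge[a]q,\qquad
[a]p\to\Box[a]p,\label{eq:hub}\\
[C]p\leftrightarrow\heartsuit p\qquad(C\ne\varnothing,\{a\}),\label{eq:others}\\
([a]p'\to\Box p')\vee\bigl(p\wedge\Box q\to\Box(\Diamond p\vee\Box q)\bigr),\label{eq:back}\\
\Diamond\iota_1\wedge\Diamond\iota_2\to
(\Box p\to\Box\Box p)\wedge\bigl(p\to\Box(\iota_1\to\Diamond p)\bigr).\label{eq:end}
\end{gather}
Define
\[
\beta_1=\neg\bigwedge_{i=1}^3\Diamond\Bigl(\Box q_i\wedge\bigwedge_{j\ne i}\neg q_j\Bigr),
\qquad\beta_2=\Box p\to p,
\]
and put $\Lambda_i=\Cn(\Lambda\cup\{\beta_i\})$ and
$L_i=\CL\cap\Lambda_i$ for $i=1,2$.
\end{construction}

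Let $\kappa(p)$ be $[\varnothing]p\vee[N]\neg p$ if $T=\IA$, and
$\neg([a]p\wedge[b]\neg p)$ if $T=\Det$. In both cases
\begin{equation}\label{eq:kappa}
\kappa(p)\in\CL,\qquad
\Lambda\vdash\kappa(p)\leftrightarrow([a]p\to\Box p).
\end{equation}
Together, \CL\ and $\Lambda$ thus prove $[a]p\leftrightarrow\Box p$,
and hence $\Box p\to\Box\Box p$ by \eqref{eq:hub}. By
Lemma~\ref{lem:transitive}, $L_1$ and $L_2$ are compact members of
$[B_{\{\Ser,T\}},\CL]$.

\begin{construction}[Recession games]\label{con:frames}
For $n\ge1$ and $l\in\{2,3\}$, the frame $K_{n,l}$ has a root $r$,
states $0,\dots,n$, and \emph{tips} $t_1,\dots,t_l$. Its successor sets
are
\begin{align*}
R(r)&=\{0\},& R(i)&=\{0,\dots,i+1\}\quad(i<n),\\
R(n)&=\{0,\dots,n,t_1,\dots,t_l\},& R(t_j)&=\{0,\dots,n,t_j\}.
\end{align*}
At every state, $a$ forces exactly the sets containing $0$. The powers
of the other nonempty coalitions are given by \eqref{eq:others}.
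\end{construction}

These frames validate \Ser, $T$, \eqref{eq:hub}, and \eqref{eq:others}.
The first disjunct of \eqref{eq:back} holds at $r$. The second holds at
each $s\ne r$, because every $s'\in R(s)$ satisfies $s\in R(s')$ or
$R(s')\subseteq R(s)$. For \eqref{eq:end}, note that if two nonroot
states satisfy $\iota_1$ and $\iota_2$ respectively, then neither is a
successor of the other. They are therefore distinct tips. Only $n$ has
two tips as successors, $R(n)$ is closed under $R$, and $n$ is a
successor of each tip. So $K_{n,l}$ validates $\Lambda$.

The same observation shows that $K_{n,2}$ validates $\Lambda_1$. The
nonroot part of $K_{n,3}$ is reflexive and validates $\Lambda_2$. In
$K_{n,3}$, the formula $\beta_1$ fails at $n$ when $q_i$ is interpreted
as $R(t_i)$. Also $\beta_2$ can be refuted at $r$, and $\kappa(p')$ at
$0$. Hence
\begin{equation}\label{eq:refute}
K_{n,3}\text{ refutes }\
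\beta_2\vee\Box^{n+1}\beta_1\vee\Box\kappa(p')\in L_1\cap L_2.
\end{equation}

In the canonical model of $\Lambda$, put $o(x)=\{\psi:[a]\psi\in x\}$.
By \Ser\ and \eqref{eq:hub}, $o(x)$ is a point of $R(x)$, and
$o(y)=o(x)$ whenever $xRy$. Every modality is evaluated there as
$\Box$, as $\Diamond$, or by passing to $o(x)$, just as in
Construction~\ref{con:frames}.

\begin{lemma}[Recognition]\label{lem:recognize}
Let $K=K_{m,2}$ with $m\ge1$. There are formulas $\chi$ and $\zeta_s$,
for $s\in K$, with the following properties.
\begin{enumerate}
\item $\neg\chi\in\CL$.
\item Some valuation on $K$ makes $\chi$ true everywhere and each
$\zeta_s$ true exactly at $s$.
\item If $xRy$ in $W_\Lambda$, then $\chi\in x$ if and only if
$\chi\in y$.
\item Each $x\in W_\Lambda$ containing $\chi$ contains $\zeta_s$ for
exactly one state $s=f(x)$. Moreover, $f[R(x)]=R(f(x))$ and
$f(o(x))=0$.
\end{enumerate}
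\end{lemma}
\begin{proof}
Take a variable $z_s$ for each nonroot state $s$. Let $\delta$ state
that exactly one $z_s$ holds and that, for all nonroot $s,t$,
\[
z_s\to\Diamond z_t\quad\text{if }t\in R(s),\qquad
z_s\to\neg\Diamond z_t\quad\text{if }t\notin R(s).
\]
Put
\[
\chi=[a]\Bigl(z_0\wedge\neg\kappa(z_0)\wedge\bigwedge_{j=0}^{m+1}\Box^j\delta\Bigr),
\qquad\zeta_r=\Box z_0,\qquad
\zeta_s=z_s\wedge\neg\Box z_0\quad(s\ne r).
\]
Property (i) follows from \eqref{eq:kappa} and $\neg[a]\bot$. For (ii),
interpret $z_s$ as $\{s\}$, and note that $1$ is a successor of every
nonroot state. Property (iii) holds because $o$ is constant along $R$.

For (iv), let $\chi\in x$, and let $Y$ be the set of points reachable
from $o=o(x)$. Following $z_0,z_1,\dots,z_m$, we find $y\in R^m(o)$
containing $z_m$. All successors of $y$ contain $\delta$, and among them
are points $y_1\ni z_{t_1}$ and $y_2\ni z_{t_2}$. Under the substitution
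$q_1\mapsto\neg z_{t_2}$, $q_2\mapsto\neg z_{t_1}$, each $y_i$ contains
$\iota_i$. By \eqref{eq:end}, $y\Vdash\Box p\to\Box\Box p$, so $R(y)$
is closed under $R$. It contains $o(y)=o$. Thus $Y=R(y)$, and $\delta$
holds throughout $Y$.

We claim that $x\in Y$ or $R(x)=\{o\}$. Suppose that neither holds.
Then $x\nVdash[a]p'\to\Box p'$, so $x$ contains all instances of the
second disjunct of \eqref{eq:back}. It follows that every $x'\in R(x)$
satisfies $x'Rx$ or $R(x')\subseteq R(x)$. Otherwise we could choose
$\psi\in x$ with $\Diamond\psi\notin x'$, and $\Box\psi'\in x$ with
$\Box\psi'\notin x'$, refuting that disjunct. For $x'\in Y$ the
alternative $x'Rx$ is excluded. Starting from $o\in R(x)$, induction
along paths now gives $Y\subseteq R(x)$. In particular
$y_1,y_2\in R(x)$. By \eqref{eq:end}, $\Diamond\psi\in y_1$ for every
$\psi\in x$. Hence $y_1Rx$, so $x\in Y$. This contradiction proves the
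claim.

Every point of $Y$ contains exactly one $z_s$ and has a successor in
$Y$ containing $z_1$. It therefore contains $\zeta_s$ and no other
$\zeta_t$. In particular $f(o)=0$. For $x\in Y$, the formula $\delta$
gives $f[R(x)]=R(f(x))$. If $R(x)=\{o\}$, then $x$ contains only
$\zeta_r$, and $f[R(x)]=\{0\}=R(r)$.
\end{proof}

\begin{theorem}[A meet without a finite calculus]\label{thm:absolute}
For each $T\in\{\IA,\Det\}$, the logics $L_1,L_2$ of
Construction~\ref{con:logics} are compact members of
$[B_{\{\Ser,T\}},\CL]$, and $L_1\cap L_2$ has no finite calculus.
\end{theorem}
\begin{proof}
Compactness was shown above. Let
$M=L_1\cap L_2=\CL\cap\Lambda_1\cap\Lambda_2$ admit a finite set $\cR$.
Put $\Phi=\Phi_\cR$ and choose $n>2^{|\Phi|}$. By \eqref{eq:refute},
$M'=M\cap\Log(K_{n,3})$ is properly contained in $M$. We show that $M'$
admits $\cR$.

Suppose that $\theta/\varphi\in\cR$, $\sigma\theta\in M'$, and
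$\sigma\varphi\notin M'$. Since $\sigma\varphi\in M\subseteq\Lambda_2$,
the formula $\sigma\varphi$ fails at the root of a model on $K_{n,3}$.
Interpreting each $p$ as the truth set of $\sigma p$, we obtain a
valuation $V$ under which $\theta$ holds everywhere and $\varphi$ fails
at $r$.

\emph{Step 1: shortening the frame.}
Let the \emph{label} of a state be the set of members of $\Phi$ true at
it under $V$. By the choice of $n$, there is $m$ with $1\le m<n$ such
that the label of $m+1$ already occurs among $0,\dots,m$. Map $K_{m,2}$
to $K_{n,3}$ by the map $h$ that fixes $r,0,\dots,m$ and sends both
tips to $m$. For every state $s$, the sets $h[R(s)]$ and $R(h(s))$
carry the same labels, and $h(0)=0$. Let $V'$ be the pullback of $V$
along $h$. By induction on the formulas of $\Phi$, the states $s$ and
$h(s)$ agree on $\Phi$. So in $(K_{m,2},V')$, again $\theta$ holds
everywhere and $\varphi$ fails at $r$.

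\emph{Step 2: the substitution.}
With the formulas of Lemma~\ref{lem:recognize}, put
\[
\tau p=\Bigl(\chi\wedge\bigvee_{s\in V'(p)}\zeta_s\Bigr)\vee
(\neg\chi\wedge\sigma p).
\]
By (i), $\tau\theta$ is equivalent to $\sigma\theta$ in \CL, so
$\tau\theta\in\CL$. By (iii) and (iv), induction on $\psi$ gives, for
$x\in W_\Lambda$,
\[
\tau\psi\in x\quad\Longleftrightarrow\quad
\begin{cases}
K_{m,2},V',f(x)\models\psi&\text{if }\chi\in x,\\
\sigma\psi\in x&\text{if }\chi\notin x.
\end{cases}
\]
Each point of $W_{\Lambda_1}\cup W_{\Lambda_2}$ belongs to $W_\Lambda$
and contains $\sigma\theta$. It therefore contains $\tau\theta$. Thus
$\tau\theta\in M$, and admissibility gives
$\tau\varphi\in M\subseteq\Lambda_1$. But under the valuation in (ii),
$\tau p$ has truth set $V'(p)$. So $\tau\varphi$ is refuted on
$K_{m,2}$, which validates $\Lambda_1$. This is a contradiction.
\end{proof}

\begin{corollary}[Non-coherence for every choice of schematic rules]\label{cor:intervals}
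If $\Sigma$ does not contain both \IA\ and \Det, then $[B_\Sigma,\CL]$
contains two compact logics whose meet has no finite calculus. In
particular, this holds for $\lattice$ itself.
\end{corollary}
\begin{proof}
Choose $T\in\{\IA,\Det\}$ with $\Sigma\subseteq\{\Ser,T\}$ and apply
Theorem~\ref{thm:absolute}.
\end{proof}

\section{Finite calculi: scope and further problems}\label{sec:scope}

Noncompact meets of compact logics in $\lattice$ are of two kinds. When
the logics are local, one rule replaces all the infinitely many axioms.
For the pair in Theorem~\ref{thm:absolute}, no finite set of rules
does. Theorems~\ref{thm:local} and~\ref{thm:periodic} are exact within
their families, but we do not characterize all members of $\lattice$
that have a finite calculus. The lower bounds concern Hilbert calculi
with schematic rules in the original language. They say nothing about
additional connectives or side conditions on variables.

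\begin{problem}[Forbidden distances]
The logic $M_X$ permits two defects to coexist only in the games $F_n$.
One may instead forbid selected distances and impose nothing else. For
which $X$ does $\Cn(\{\gamma_n:n\in X\})$ have a finite calculus?
Lemma~\ref{lem:prefix} does not apply directly, because a state may now
reach defects at many distances along different branches.
\end{problem}

\begin{problem}[The remaining basic interval]
Corollary~\ref{cor:intervals} covers six of the seven nontrivial
intervals $[B_\Sigma,\CL]$. Does $[B_{\{\IA,\Det\}},\CL]$ contain two
compact logics whose meet has no finite calculus?
\end{problem}

\begin{problem}[Recognizing finite calculi]
Given \CL-theorems $\alpha_1,\alpha_2$, what is the arithmetical
complexity of deciding whether $\Cn(\alpha_1)\cap\Cn(\alpha_2)$ has a
finite calculus?
\end{problem}

\begin{thebibliography}{99}

\bibitem{Pauly2002}
M.~Pauly, A modal logic for coalitional power in games,
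\emph{J. Logic Comput.} \textbf{12} (2002), 149--166.

\bibitem{LiJu2025}
Y.~Li and F.~Ju, A minimal coalition logic,
\emph{J. Logic Comput.} \textbf{35} (2025), art.~exaf059.

\bibitem{LiJu2026}
Y.~Li and F.~Ju, Completeness of coalition logics with seriality,
independence of agents, or determinism,
\emph{J. Log. Lang. Inf.} (2026), published online.

\bibitem{WangDou2026}
S.~Wang and Y.~Dou, The lattice of coalition logics between MCL and CL:
coatoms and compact meets, preprint (2026), arXiv:2610.24466.

\bibitem{vanBenthem1983}
J.~van Benthem, \emph{Modal Logic and Classical Logic},
Bibliopolis, Naples, 1983.

\bibitem{CZ1997}
A.~Chagrov and M.~Zakharyaschev, \emph{Modal Logic},
Oxford Logic Guides, vol.~35, Clarendon Press, Oxford, 1997.

\bibitem{Wojtylak1984}
P.~Wojtylak, An example of a finite though finitely non-axiomatizable
matrix, \emph{Rep. Math. Logic} \textbf{17} (1984), 39--46.

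\bibitem{Palasinska1994}
K.~Pa\l asi\'nska, Three-element nonfinitely axiomatizable matrices,
\emph{Studia Logica} \textbf{53} (1994), 361--372.

\bibitem{Venema1993}
Y.~Venema, Derivation rules as anti-axioms in modal logic,
\emph{J. Symbolic Logic} \textbf{58} (1993), 1003--1034.

\bibitem{Rybakov1997}
V.~V.~Rybakov, \emph{Admissibility of Logical Inference Rules},
Studies in Logic and the Foundations of Mathematics, vol.~136,
Elsevier, 1997.

\bibitem{Ghilardi2000}
S.~Ghilardi, Best solving modal equations,
\emph{Ann. Pure Appl. Logic} \textbf{102} (2000), 183--198.

\bibitem{Makinson1969}
D.~Makinson, A normal modal calculus between T and S4 without the
finite model property, \emph{J. Symbolic Logic} \textbf{34} (1969),
35--38.

\bibitem{ChenJuAgotnes2026}
Z.~Chen, F.~Ju, and T.~\AA gotnes, Representation theorems for actual
and alpha powers over general concurrent game frames without assuming
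independence of agents, preprint (2026), arXiv:2607.10567.

\bibitem{Lewis1974}
D.~Lewis, Intensional logics without iterative axioms,
\emph{J. Philos. Logic} \textbf{3} (1974), 457--466.

\bibitem{Schroder2007}
L.~Schr\"oder, A finite model construction for coalgebraic modal logic,
\emph{J. Log. Algebr. Program.} \textbf{73} (2007), 97--110.

\end{thebibliography}
\end{document}
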